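# The price of learning regular tree languages without membership queries: Tight bounds for arbitrary hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many equivalence queries are needed to learn a regular string or tree language without membership queries. Let $N$ be the number of languages that have an automaton with $n$ states. If hypotheses are written with $\kappa$ bits, in any formalism whatever, then $N^{1-o(1)}/\kappa$ queries are necessary. If they are finite automata, context-free grammars, or yields of tree automata of any fixed dimension, with $s$ states or nonterminals, then $N^{1-o(1)}/\log s$ queries are necessary. Both bounds are attained. They are unconditional, they hold for randomized learners equipped with a representative and a separative sample, and the counterexamples have size polynomial in $n$ and in $\kappa$ or $\log s$. We also locate the threshold for polynomial query complexity. Against counterexamples of size $m$, hypotheses of length $\mathrm{poly}(n)\cdot m$ suffice, whereas no formalism succeeds with length $\mathrm{poly}(n)\cdot m^{\alpha}$ for any $\alpha<1$.

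**Keywords:** Regular inference, equivalence queries, lower bounds, multi-dimensional trees

## 1 Introduction

### 1.1 Learning from counterexamples

Regular string and tree languages can be learned in polynomial time from membership queries (MQs) combined with equivalence queries (EQs; see [1, 2]) or with a representative positive sample (see [3, 4]). Kasprzik [5] brings these and related settings under one meta-algorithm. She leaves out the settings in which EQs and a sample have to do the work without MQs. For the positive sample she argues informally that the natural state-merging strategy gains nothing over discarding the counterexamples and trying all candidates in turn. We ask whether this is a defect of that strategy or a property of every learner.

The closest earlier result is due to Angluin [6]. Her method of approximate fingerprints excludes learners that ask polynomially many EQs with automata of polynomial size, and likewise for context-free grammars. Sharp quantitative versions exist for DNF formulas [7]. The number of EQs has also been characterized by combinatorial dimensions (see [8–10]), but these characterizations do not tell us the value of the dimensions for automata.

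### 1.2 Why arbitrary hypotheses?

A learner need not phrase its guesses in the formalism of the target. With no restriction at all, the halving algorithm [11] proposes the majority vote of the remaining candidates and needs only $O(\log N)$ EQs for $N$ candidates, which is polynomial for automata. One may therefore hope that a sufficiently rich formalism can take the place of MQs. Multi-dimensional trees [12] offer a whole hierarchy of candidates: their string yields are the context-free languages in dimension two, the tree adjoining languages in dimension three, and so on.

The classical hardness result for automata that is independent of the formalism, by Kearns and Valiant [13], rests on cryptographic assumptions. It concerns running time and does not bound the number of queries.

### 1.3 Content of this work

We show that an EQ can be made to eliminate very few candidates.

- If the hypothesis comes from *any* fixed class of $2^\kappa$ languages, it eliminates only $\kappa\cdot\mathrm{poly}(n)$ of them.
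- If it is given by an automaton of any fixed dimension with $s$ states, it eliminates only $O(\log s+\log n)$ of them. Thus even exponentially large automata and grammars do not help.

In both cases the family of candidates is almost as large as the class of all $n$-state automata. For strings over $k\ge2$ letters and polynomial $\kappa$ or $\log s$, the number of EQs needed is
$$n^{(k-1)n}\cdot 2^{\pm O(n)},$$
which is the cost of enumeration. For trees with one binary symbol it is $n^{(1+o(1))n^2}$. The two kinds of samples in [5] do not change these bounds, and each MQ saves at most a factor of two. The precise statements are Theorems 1–3 in Subsections 3.5 and 3.6.

We keep Angluin's adversary scheme and construct new fingerprints. Our targets treat an input tree as a program and run it on their own transition table. This reverses the roles in the simulation of formulas by automata in [14], where the target contains the program. The first bound then comes from concentration of measure. It is related in spirit to memory bounds for prediction with expert advice [15], where, however, the adversary chooses the votes of the experts freely and does not have to encode them in a small tree. The second bound comes from an exchange argument in the tradition of the interchange lemma [16].

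## 2 Preliminaries

Logarithms are to base 2, and $[j]:=\{1,\dots,j\}$. We fix a finite ranked alphabet $\Sigma$ that contains a constant and, in addition, a symbol of rank at least 2 or two symbols of rank 1. Strings are the case of maximal rank 1. In the term notation of [5], multi-dimensional trees are trees over a ranked alphabet and their automata are bottom-up tree automata, so targets of every dimension are included.

The *index* of a regular tree language is the number of states of its minimal total deterministic automaton (DFTA). Throughout, $n$ is sufficiently large, and the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend on $\Sigma$ only, unless indicated otherwise. Let
$$\tau:=\sum_{f\in\Sigma}n^{\mathit{rank}(f)},\qquad \Lambda:=(\tau-n)\log n .$$
Thus $\tau$ is the number of transitions of a total DFTA with $n$ states. As $\tau\ge2n$, we have $\tau=O(\Lambda/\log n)$.

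Let $N$ be the number of languages of index at most $n$. A minimal DFTA has no nontrivial automorphism. Hence there are at most $2^nn^\tau/n!\le(2\mathrm e)^n2^\Lambda$ languages of index $n$. The last expression increases with $n$, and so
$$N\le2^{\Lambda+O(n)}.\tag{1}$$

We identify a tree with its postfix notation, and its size with the length of that word. An *operation* is the postfix notation of a context whose hole is the leftmost leaf, with the hole omitted. Appending an operation to a tree gives a tree, and an operation induces a map on the states of a DFTA.

Our targets will have no failure state. For such targets the sample conditions of [5] read as follows.

**Definition 1.** *A finite set $X_+\subseteq L$ is* representative *for $L$ if its trees use every transition, and end in every accepting state, of the minimal DFTA. A finite set $X_-$ disjoint from $L$ is* separative *for $L$ if, for any two distinct states, it contains a tree $e[\![w]\!]$ such that $w$ reaches one of them and the context $e$ leads exactly one of them to acceptance.*

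We treat automata and grammars uniformly as non-deleting multiple context-free grammars [17].

**Definition 2.** *In a* grammar*, each nonterminal derives tuples of words with a fixed number of components, and the start symbol has one component. A rule builds a tuple for its left side by concatenating terminal letters and the components derived by the nonterminals on its right side, each component being used exactly once. The grammar has* width *at most $r$ if all tuples have at most $r$ components, and every rule contains at most $r$ terminal letters and has at most $r$ nonterminals on its right side.*

*For $r\ge2$, let $\mathcal G(s,r)$ be the class of sets of trees generated by grammars with at most $s$ nonterminals and width at most $r$. Generated words that are not trees are ignored.*

Nondeterministic tree automata over $\Sigma$ and context-free grammars in binary form are grammars of constant width. For a fixed $d$-dimensional labeling alphabet, the yield of an automaton with $s$ states lies in $\mathcal G(O(s),O(1))$, with constants depending on that alphabet (see Appendix A.1).

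A *learner* knows $n$, may be randomized, and has unlimited computing power. Its final output may be any description of a language. Only the hypotheses in its EQs are restricted.

**Definition 3.** *A class $\mathcal H$ of tree languages has* cost at least $K$ at size $m$ *if there are samples $X_+,X_-$ of total size $\mathrm{poly}(n)$ with the following property. Consider any learner that receives these samples and asks at most $E$ EQs, all from $\mathcal H$, and at most $F$ MQs. Then there are a teacher and a target of index $n$, for which $X_+$ is representative and $X_-$ is separative, such that with probability at least*
$$1-(E+1)\,2^F/K$$
*every EQ is answered by a counterexample of size at most $m$ and the output of the learner is wrong.*

A *program* on a bit string $x$ has a finite set $W$ of memory values and consists of a sequence of *steps* $\langle j,\pi_0,\pi_1\rangle$ with $\pi_0,\pi_1:W\to W$. Such a step applies $\pi_{x_j}$ to the memory. We need three known facts.

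- (Barrington [18].) Circuits of depth $O(\log D)$ and fan-in two can be evaluated by programs with five memory values and $\mathrm{poly}(D)$ steps. In particular this holds for deciding whether a sum of $D$ signs $\pm1$ is positive.
- (Bounded differences [19].) Let $\varphi:\{\pm1\}^T\to\mathbb R$ change by at most 1 when one sign is changed. For a uniform argument and $\beta\ge0$, each of the events $\varphi\ge\mathbb E\varphi+\beta$ and $\varphi\le\mathbb E\varphi-\beta$ has probability at most $\exp(-2\beta^2/T)$.
- A sum $S$ of $D$ independent uniform signs satisfies $\Pr[S\ge\sqrt D/2]\ge3/32$. Indeed, $\mathbb ES^2=D$ and $\mathbb ES^4\le3D^2$, so the Paley–Zygmund inequality gives $\Pr[S^2\ge D/4]\ge3/16$, and $S$ is symmetric.

## 3 Uninformative counterexamples

### 3.1 Automata that read their own transitions

We begin with the targets. A small part of the transition table is fixed and serves to inspect the rest. To obtain the right exponent we must do this without additional symbols. For strings we use cycles of coprime lengths, a device familiar from two-generated transformation monoids [20].

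**Lemma 1.** *There are a set $\mathcal C\subseteq\{0,1\}^\ell$ with $\ell\le\Lambda+\tau$ and $|\mathcal C|\ge2^{\Lambda-O(\tau)}$, and total DFTAs $\mathcal A_x$ for $x\in\mathcal C$, whose languages $L_x$ are pairwise distinct and of index $n$. They have a common state set $Q\supseteq M\supseteq U=\{0,\dots,321\}$ and the single accepting state 1. Moreover, the following objects exist, do not depend on $x$, and have size $\mathrm{poly}(n)$:*

*(i) for each $q\in Q$, a tree $t_q$ reaching $q$;*

*(ii) for each map $\pi:M\to M$, an operation $[\pi]$ inducing $\pi$ on $M$;*

*(iii) for each $j\in[\ell]$, a nonempty operation $\mathit{read}_j$ that sends 0 to $x_j$ and fixes the other states of $U$;*

*(iv) samples $X_+$ and $X_-$ that are representative and separative for every $L_x$.*

**Proof.** For (ii) it suffices to have three operations of polynomial size that induce on $M=\{0,\dots,|M|-1\}$ the cyclic shift, a transposition of two neighbours, and a map with exactly $|M|-1$ values. The first two yield every permutation as a product of polynomial length. With permutations on both sides, the third yields every map that sends one state to another and fixes the rest. Any map is a product of at most $|M|$ such maps and a permutation.

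In both cases below, at most $\tau-n$ transitions are variable. The string $x$ lists their values, with $\lceil\log n\rceil$ bits each. Hence $\ell\le\Lambda+\tau$.

*Case 1: $\Sigma$ has a symbol $f$ of rank $\rho\ge2$.* Let $Q=M=\{0,\dots,n-1\}$, and let one constant $c$ lead to state 0. For all $q\in Q$ put
$$\begin{aligned}
f(q,0,\dots,0)&=q+1 \bmod n,\\
f(q,1,\dots,1)&=\text{the image of $q$ under the transposition }(0\ 1),\\
f(q,2,\dots,2)&=\max(q,1),\\
f(q,3,\dots,3)&=q.
\end{aligned}$$
All other transitions are arbitrary, so $|\mathcal C|=n^{\tau-4n-1}\ge2^{\Lambda-O(\tau)}$.

Let $t_0:=c$ and $t_{q+1}:=t_q\,c^{\rho-1}f$. The operations $t_i^{\rho-1}f$ for $i=0,1,2$ establish (ii). For (iii), let $x_j$ be the $h$th bit of the value of $g(q_1,\dots,q_i)$. Let $w$ be the tree $t_{q_1}\cdots t_{q_i}\,g\,[\pi]$, where $\pi$ sends the states whose $h$th bit is 1 to state 2 and all others to state 3. Then take $\mathit{read}_j:=w^{\rho-1}f$.

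*Case 2: $\Sigma$ consists of constants and $k\ge2$ unary symbols, among them $a$ and $b$.* Let $M=\{0,\dots,n-2\}$ and $Q=M\cup\{o\}$. Choose a set $P\subseteq\{326,\dots,n-2\}$ whose size $p=n-O(1)$ is coprime to 6. The transitions are as follows.

- All constants lead to 0.
- The symbol $a$ is the cyclic shift on $M$ and sends $o$ to 1.
- The symbol $b$ is the permutation $(322\ 323)(324\ 325\ o)\,\gamma$, where $\gamma$ is an arbitrary $p$-cycle on $P$.
- Every other unary symbol maps $P$ arbitrarily into $P$ and fixes the remaining states.

Thus $|\mathcal C|=(p-1)!\,p^{(k-2)p}\ge2^{\Lambda-O(n)}$.

Whatever $\gamma$ is, $b^{3p}$ induces $(322\ 323)$, and $b^{2p}$ and $b^{4p}$ induce the two nontrivial powers of the 3-cycle. The image of $M$ under $b^{2p}$ contains 0 and $o$, which form the only pair merged by $a$. Hence $b^{2p}a$ maps $M$ into $M$ with exactly $|M|-1$ values. This proves (ii). Constant maps give $t_q$ for $q\in M$, and we put $t_o:=t_{325}\,b$.

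For (iii), let $x_j$ be the $h$th bit of $g(q)$, where $q\in P$ and $g\ne a$. Take $\mathit{read}_j:=[\pi]\,g\,[\pi']$, where $\pi$ sends 0 to $q$, $\pi'$ sends each state of $P$ to its $h$th bit, and both maps fix everything else. This works because $g$ fixes $U$ pointwise.

*The samples.* For $q\ne q'$ there is an operation $e_{q,q'}$ that sends $q$ to 0 and $q'$ to 1 in every $\mathcal A_x$. If both states are in $M$, use (ii). If one is $o$, first apply one of $b^{2p}$ and $b^{4p}$ that does not send the other state to $o$. There is also an operation $e$ that sends every state to 1, namely a constant map, preceded by $a$ in Case 2. So $\mathcal A_x$ is minimal and has no failure state. The sets
$$X_+:=\{t_{q_1}\cdots t_{q_i}\,g\,e\mid g\in\Sigma,\ i=\mathit{rank}(g),\ q_1,\dots,q_i\in Q\},\qquad X_-:=\{t_q\,e_{q,q'}\mid q\ne q'\}$$
satisfy (iv). Finally, $t_0\,\mathit{read}_j\in L_x$ iff $x_j=1$, so the languages are distinct. □

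Together with (1), this shows that $N=2^{\Lambda\pm O(\tau)}$ and $\ell=\Lambda\pm O(\tau)$.

### 3.2 Three tools

**Lemma 2.** *Let $W:=\{2,\dots,161\}$. For every step $\langle j,\pi_0,\pi_1\rangle$ on $W$ there is a nonempty operation of size $\mathrm{poly}(n)$ that induces $\pi_{x_j}$ on $W$ in every $\mathcal A_x$.*

**Proof.** Write $q'$ for $q+160$. For each $q\in W$ in turn, send $q$ to 0, apply $\mathit{read}_j$, and send 0 to $\pi_0(q)'$ and 1 to $\pi_1(q)'$. The maps used here fix all other states. At the end, send every $q'$ back to $q$. □

Consequently, for any program with at most 160 memory values and $S\ge1$ steps there is a tree of size $S\cdot\mathrm{poly}(n)$ that belongs to $L_x$ iff the program accepts $x$. We start with $t_q$ for the initial value $q$, append the steps, and finally map the accepting values to 1 and the others to 0.

We will apply this to formulas with AND, OR and XOR gates of unbounded fan-in, with negations and constants allowed. Such a formula is evaluated from left to right with one step per leaf and one bit of memory per level.

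The second tool is a standard random construction of a superimposed code [21].

**Lemma 3.** *For every integer $B\ge1$ and $\lambda:=8B^2\ell$ there is a map $\psi:\{0,1\}^\ell\to\mathbb F_2^\lambda$ under which any $B$ distinct points have linearly independent images. Each coordinate of $\psi$ is a conjunction of $\lceil\log2B\rceil$ affine equations over $\mathbb F_2$.*

**Proof.** Let $h:=\lceil\log2B\rceil$ and choose all equations independently and uniformly. Consider a point $x$ and a set $Y$ of fewer than $B$ other points. By pairwise independence, a given coordinate is 1 on $x$ and 0 on all of $Y$ with probability at least $2^{-h}-B2^{-2h}\ge1/(8B)$. There are at most $2^{\ell B}$ pairs $\langle x,Y\rangle$, and $2^{\ell B}\exp(-\lambda/(8B))<1$. So for some choice every pair has such a coordinate, which implies linear independence. □

The third tool is Angluin's adversary [6] in quantitative form.

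**Definition 4.** *A nonempty set $V\subseteq\mathcal C$* $(B,m)$-resists *a class $\mathcal H$ if for every $H\in\mathcal H$ there is a tree $w_H$ of size at most $m$ that is a counterexample to $H$ for all but at most $B$ of the targets $L_x$ with $x\in V$.*

**Lemma 4.** *If $V$ $(B,m)$-resists $\mathcal H$ and $B\ge1$, then $\mathcal H$ has cost at least $|V|/B$ at size $m$.*

**Proof.** We use the samples of Lemma 1. The teacher answers an EQ for $H$ by $w_H$ whenever this is a counterexample, and gives any correct answer otherwise.

Fix the random choices of the learner. For each of the $2^F$ sequences of answers to its MQs, simulate it while answering every EQ for $H$ by $w_H$. Call $x\in V$ exceptional if, in one of these simulations, some $w_H$ is not a counterexample for $L_x$ or the output describes $L_x$. At most $2^F(EB+1)\le2^F(E+1)B$ points are exceptional.

For any other $x$ the actual run is one of the simulations, so all its counterexamples have size at most $m$ and its output is wrong. By averaging, some $x$ is exceptional with probability at most $2^F(E+1)B/|V|$. □

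### 3.3 The case of arbitrary hypotheses

Here we know nothing about $\mathcal H$ except that $|\mathcal H|\le2^\kappa$, where $\kappa\ge3$. We index trees by the vertices of a cube such that no target accepts two antipodal trees. Every hypothesis is then vulnerable on half of the cube, and by concentration one vertex lies close to all these halves at once.

Let $\theta\ge1$ be an integer, let $D:=16\theta^2$, let $R$ be a power of two, and let $h_1,\dots,h_D$ be maps from $\{0,1\}^\ell$ to $[R]$. We call the elements of $[D]\times[R]$ *cells*. A point $x$ *occupies* the $D$ cells $\langle i,h_i(x)\rangle$. For an assignment $u$ of signs to all cells, let $\sigma_u(x)$ be the sum of the signs of the cells that $x$ occupies. A set $J$ of cells is *small* if $|J|\le8\theta\sqrt{\kappa R}$. A point is *heavy* for $J$ if it occupies at least $\theta$ cells of $J$.

**Lemma 5.** *Suppose that every small set has at most $B$ heavy points. Suppose also that for every $u$ there is a tree $w_u$ of size at most $m$ such that, for all $x\in\mathcal C$, $w_u\in L_x$ iff $\sigma_u(x)>0$. Then every class $\mathcal H$ of at most $2^\kappa$ languages is $(B,m)$-resisted by a set $V$ with $|V|\ge|\mathcal C|/16$.*

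**Proof.** Let $T:=DR$. For $H\in\mathcal H$ put
$$A_H:=\{u\in\{\pm1\}^T\mid w_u\notin H\ \text{ or }\ w_{-u}\in H\}.$$
If $u\notin A_H$ then $w_u\in H$, and so $-u\in A_H$. Thus $A_H$ contains at least half of the cube.

Let $\varphi_H$ be the Hamming distance to $A_H$. Since $\varphi_H=0$ with probability at least $1/2$, the lower tail bound gives $\mathbb E\varphi_H\le\sqrt T$. The upper tail bound then gives $\Pr[\varphi_H>2\sqrt{\kappa T}]\le\mathrm e^{-2\kappa}$. Call $u$ *central* if $\varphi_H(u)\le2\sqrt{\kappa T}=8\theta\sqrt{\kappa R}$ for all $H\in\mathcal H$. A uniform $u$ fails to be central with probability at most $(2/\mathrm e^2)^\kappa<1/32$.

Let $V_u:=\{x\in\mathcal C\mid\sigma_u(x)\ge2\theta\}$. As $2\theta=\sqrt D/2$, the expected size of $V_u$ is at least $3|\mathcal C|/32$. The non-central $u$ contribute at most $|\mathcal C|/32$ to this expectation. Hence there is a central $u^*$ with $|V_{u^*}|\ge|\mathcal C|/16$. Put $V:=V_{u^*}$.

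Now let $H\in\mathcal H$. Choose $u\in A_H$ that differs from $u^*$ on a small set $J$. If $x\in V$ is not heavy for $J$, then $\sigma_u(x)\ge2\theta-2(\theta-1)>0$, so $w_u\in L_x$ and $w_{-u}\notin L_x$. If $w_u\notin H$, take $w_H:=w_u$. Otherwise $w_{-u}\in H$, and we take $w_H:=w_{-u}$. In both cases $w_H$ is a counterexample for every $x\in V$ that is not heavy for $J$. □

It remains to supply the maps $h_i$. One choice keeps $B$ small, and another keeps $m$ small.

**Lemma 6.** *The assumptions of Lemma 5 can be met*

*(a) with $B=O(\kappa\ell^2)$ and $m=\mathrm{poly}(n,\kappa)$;*

*(b) if $\kappa\le n^c$ for a constant $c$, with $1\le B\le2^{\ell-\Omega_c(\Lambda)}$ and $m=\kappa\cdot\mathrm{poly}(n)$, where the polynomial does not depend on $c$.*

**Proof.** Suppose that $h_1(x),\dots,h_D(x)$ are random values, any $\theta$ of which are independent and uniform. Let $J$ be small, with $J_i$ cells in row $i$. Then $x$ is heavy for $J$ with probability at most
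$$\sum_{I\subseteq[D],\,|I|=\theta}\ \prod_{i\in I}\frac{J_i}{R}\ \le\ \frac{(|J|/R)^\theta}{\theta!}\ \le\ \bigl(22\sqrt{\kappa/R}\bigr)^{\theta},\tag{2}$$
where we have used $\theta!\ge(\theta/\mathrm e)^\theta$ and $8\mathrm e<22$.

(a) Let $\theta:=\ell$, let $R$ be the least power of two with $R\ge2^{13}\kappa$, and let $B:=DR$. Then (2) is at most $4^{-\ell}$. Take $\psi$ from Lemma 3 for this $B$, identify $[R]$ with $\mathbb F_2^{\log R}$, and let $h_i(x):=G_i\psi(x)$ for independent uniform matrices $G_i$.

For any $B$ distinct points, all values $h_i(x)$ are independent and uniform. So the probability that some small set has $B$ heavy points is at most $2^{DR}\,2^{\ell B}\,4^{-\ell B}<1$. Fix matrices for which this does not happen.

Given $u$ and $i$, the statement that the cell $\langle i,h_i(x)\rangle$ has sign $+1$ is a disjunction of at most $R$ statements $h_i(x)=y$. Each of these is a conjunction of parity conditions on coordinates of $\psi(x)$, and each coordinate is a conjunction of parity conditions on $x$. This is a formula with five levels and size $\mathrm{poly}(n,\kappa)$.

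To decide $\sigma_u(x)>0$, run Barrington's program on the $D$ signs and evaluate the appropriate formula whenever a sign is read. This takes $5\cdot2^5=160$ memory values, and Lemma 2 provides $w_u$.

(b) Let $R$ be the least power of two with $R\ge22^2\kappa\ell^2$, and let $\theta:=\lfloor\ell/\log R\rfloor$. For $n$ large in terms of $c$ we have $\theta\ge1$, and clearly $D\le R$. Identify $[R]$ with the field of $R$ elements. Read the first $\theta\log R$ bits of $x$ as the coefficients of a polynomial of degree less than $\theta$, and let $h_i(x)$ be its value at the $i$th field element.

If $x$ is uniform in $\{0,1\}^\ell$, any $\theta$ of these values are independent and uniform. By (2), every small set has at most $B:=2^\ell\ell^{-\theta}$ heavy points. Here $B\ge1$ because $\theta\log\ell\le\ell$. Moreover $\theta\log\ell=\Omega_c(\Lambda)$, because $\log R=O_c(\log n)$ and $\ell=\Theta(\Lambda)\ge n$.

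Each $h_i$ is linear over $\mathbb F_2$. The sign of $\langle i,h_i(x)\rangle$ is therefore given by a formula with three levels and $O(R\ell\log R)=O(\kappa\ell^4)$ leaves. Barrington's program has $\mathrm{poly}(\ell)$ steps, so the construction in (a) gives trees of size $\kappa\cdot\mathrm{poly}(n)$. □

### 3.4 The case of automata and grammars

The class $\mathcal G(s,r)$ is too large for Lemma 5 when $s$ is exponential. We use instead that a grammar cannot check many repetitions of a long vector.

Fix $r\ge2$ and $\lambda\ge1$, and let $t:=8\lambda$. Consider arrays $z$ of vectors $z_{i,j}\in\mathbb F_2^\lambda$ with $i\in[t]$ and $j\in[10r^2]$. For every bit position $\iota=\langle i,j,h\rangle$ of such an array, let two nonempty words $y_\iota(0)$ and $y_\iota(1)$ be given. Let $w(z)$ be the concatenation of the words $y_\iota(z_\iota)$ in lexicographic order of $\iota$.

We call these words the *segments* of $w(z)$. The segments with the same $i$ and $j$ form a *copy*, and those with the same $i$ form a *block*. For $v=\langle v_1,\dots,v_t\rangle\in(\mathbb F_2^\lambda)^t$, let $\bar v$ be the array with $\bar v_{i,j}=v_i$ for all $j$. Finally, put
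$$\mu:=1+\sum_\iota\bigl(|y_\iota(0)|+|y_\iota(1)|\bigr),\qquad Z(z):=\{\xi\in\mathbb F_2^\lambda\mid \xi\cdot z_{i,j}=\xi\cdot z_{i,j'}\text{ for all }i,j,j'\}.$$
Note that $Z(\bar v)$ is the whole space.

**Lemma 7.** *Suppose that a grammar with at most $s$ nonterminals and width at most $r$ generates $w(\bar v)$ for all $v$. Let $B$ be an integer with $B>8\Delta$, where $\Delta:=\log s+3r\log\mu$. Then the grammar also generates a word $w(z)$ with $\dim Z(z)<B$.*

**Proof.** *Cutting the derivations.* For each $v$ fix a derivation tree of $w(\bar v)$. Every letter is introduced by exactly one node. The components derived at a node occur as non-overlapping factors of the word, at well-defined places.

Mark the first letter of each segment, so that a block has $10r^2\lambda$ marked letters. For $i\in[t]$, choose a lowest node $\nu_i$ whose subtree introduces more than $4r\lambda$ marked letters of block $i$. That subtree introduces at most $r\cdot4r\lambda+r\le5r^2\lambda$ of them. Hence more than $4r\lambda$ are introduced outside it as well.

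Let $\nu_0$ be the root. The nodes $\nu_0,\dots,\nu_t$, some of which may coincide, cut the derivation tree into *pieces*. A node belongs to the piece of its nearest chosen ancestor, counting the node itself.

*Signatures.* Describe a gap of the word by the letter that follows it, giving the index $\iota$ of its segment, the bit of that segment, and its offset within the segment. Together with the end of the word this makes at most $\mu$ descriptions. The *signature* of $v$ records, for every $i\in[t]$:

- the nonterminal at $\nu_i$;
- the two gaps delimiting each of its components;
- the least index $i'$ with $\nu_{i'}=\nu_i$;
- the least index of the nearest chosen proper ancestor of $\nu_i$.

As $t+1\le\mu$ and $r\ge2$, there are at most $(s\mu^{2r}(t+1)^2)^t\le2^{t\Delta}$ signatures. Fix a set $\mathcal V$ of at least $2^{t\lambda-t\Delta}$ tuples $v$ with the same signature. Their derivations have corresponding pieces, arranged in the same way and joined at the same nonterminals.

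Call a segment *touched* if its index occurs in a recorded gap, and call a copy touched if it contains a touched segment. At most $2rt$ segments are touched, and each has the same bit for all $v\in\mathcal V$. An untouched segment or copy has no recorded gap in its interior. It is therefore introduced entirely by one piece, its *owner*, which is determined by the signature.

*Choosing two colours.* At least $t/2$ blocks have at most $4r$ touched copies. In such a block $i$ the touched copies contain at most $4r\lambda$ marked letters. So one untouched copy is introduced inside the subtree of $\nu_i$ and another outside it. These two copies have different owners.

Colour the pieces red or blue independently and uniformly. Each such pair of owners receives different colours with probability $1/2$. Hence there are a colouring and a set $I$ of at least $t/4=2\lambda$ blocks, each of which has an untouched copy with a red owner and one with a blue owner.

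*Exchanging pieces.* For $v,v'\in\mathcal V$, assemble the red pieces of the derivation for $v$ and the blue pieces of the derivation for $v'$. The nonterminals agree, so the result is a derivation. We claim that it yields $w(z)$, where touched segments keep their common bits, and an untouched segment takes its bit from $\bar v$ or $\bar v'$ according to the colour of its owner.

To see this, replace each untouched segment of $w(\bar v)$ by its own placeholder letter. The resulting word $\omega$ is the same for all $v\in\mathcal V$, and so is the interval of $\omega$ occupied by each component of each chosen node. A piece forms the intervals of its top node by concatenating, in their order in $\omega$, the letters and placeholders that it introduces and the intervals of the chosen nodes directly below it. Only the placement of empty intervals can depend on $v$, and this has no effect on the result. By induction from the bottom up, each chosen node of the assembled derivation yields its intervals of $\omega$, with every placeholder filled in by its owner. At the root this is the claim.

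In particular, for $i\in I$ both $v_i$ and $v'_i$ occur among the vectors $z_{i,j}$. Hence $Z(z)$ is orthogonal to $v_i-v'_i$ for all $i\in I$.

*Counting.* Fix $v\in\mathcal V$. We count the tuples $v'\in(\mathbb F_2^\lambda)^t$ for which some $B$ linearly independent vectors are orthogonal to all $v_i-v'_i$ with $i\in I$. There are at most $2^{B\lambda}$ choices of these vectors, and each choice imposes $B|I|$ independent affine conditions on $v'$. The count is thus at most
$$2^{B\lambda}\,2^{t\lambda-B|I|}\ \le\ 2^{t\lambda-B\lambda}\ =\ 2^{t\lambda-tB/8}\ <\ 2^{t\lambda-t\Delta}.$$
So some $v'\in\mathcal V$ is not counted, and the corresponding array satisfies $\dim Z(z)<B$. □

**Lemma 8.** *The set $\mathcal C$ $(B,m)$-resists $\mathcal G(s,r)$ with $B=O(\log s+r\log(nr))$ and $m=\mathrm{poly}(n,r,\log s)$.*

**Proof.** Let $B:=\lceil C(\log s+r\log(nr))\rceil$ for a constant $C$ chosen below, and take $\psi$ and $\lambda$ from Lemma 3.

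For an array $z$, the following program decides whether $\psi(x)\in Z(z)$. It computes the products $\psi(x)\cdot z_{i,j}$ in lexicographic order and raises an error flag when two consecutive products in the same block differ. It uses two bits to evaluate a coordinate of $\psi$, one for the current product, one for the previous product, and one for the flag.

The part of the program for position $\iota=\langle i,j,h\rangle$ adds $\psi_h(x)$ to the current product if $z_\iota=1$, and is an idle step if $z_\iota=0$. The comparison at the end of a copy is attached to its last part. Each part depends on $\iota$ and $z_\iota$ only.

Translate these parts by Lemma 2, putting the initial tree into the first segment and the final map into the last. We obtain words $y_\iota(0),y_\iota(1)$ such that every $w(z)$ is a tree and
$$w(z)\in L_x\iff\psi(x)\in Z(z).$$
Moreover $\mu\le(nrB)^{C_1}$ for a constant $C_1$ that does not depend on $C$. Therefore
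$$8\Delta\le8\log s+48C_1r\log(nr)+24C_1r\log(B/r).$$
For large $C$ the first two terms add up to less than $B/2$. Since $B/r\ge C$, the last term is then at most $B/2$. Thus $B>8\Delta$.

Now let $H\in\mathcal G(s,r)$. All targets contain all trees $w(\bar v)$. If $H$ misses one of them, that tree is a counterexample for every target. Otherwise Lemma 7 gives $w(z)\in H$ with $\dim Z(z)<B$. By Lemma 3, fewer than $B$ targets contain $w(z)$, and it is a counterexample for all others. In both cases the size is less than $\mu$. □

### 3.5 Putting the parts together

**Theorem 1.** *Let $\kappa\ge3$, and let $\mathcal H$ be any class of at most $2^\kappa$ tree languages.*

*(a) $\mathcal H$ has cost at least $2^{\Lambda-O(\tau)}/\kappa$ at size $\mathrm{poly}(n,\kappa)$.*

*(b) If $\kappa\le n^c$ for a constant $c$, then $\mathcal H$ has cost at least $2^{\Omega_c(\Lambda)}$ at size $\kappa\cdot\mathrm{poly}(n)$, where the polynomial does not depend on $c$.*

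**Theorem 2.** *For all $s\ge1$ and $r\ge2$, the class $\mathcal G(s,r)$ has cost at least*
$$\frac{2^{\Lambda-O(\tau)}}{\log s+r\log r}$$
*at size $\mathrm{poly}(n,r,\log s)$.*

**Proof of Theorems 1 and 2.** By Lemmas 4 and 5, a class of at most $2^\kappa$ languages has cost at least $|\mathcal C|/(16B)$ at size $m$, for either pair $B,m$ of Lemma 6. In case (a) the factor $O(\ell^2)$ is absorbed by $2^{O(\tau)}$. In case (b) we use $|\mathcal C|\ge2^{\ell-O(\tau)}$ and $\tau=o(\Lambda)$. Theorem 2 follows from Lemmas 4 and 8 in the same way. □

We spell out what this means for several kinds of learners. Each may use both samples and $o(\Lambda)$ MQs, and has to succeed with probability $1/2$ only. The theorems also apply to a learner that stays within $\mathcal H$ merely as long as the counterexamples have size at most $m$, since we may stop it at the first larger one.

- *Hypotheses of length polynomial in $n$, in any formalism.* This includes two-way and alternating automata, logical formulas, tree automata of unbounded dimension, and Turing machines. By Theorem 1(a), $N^{1-o(1)}$ EQs are needed.

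- *Hypotheses of length at most $n^{c'}m^\alpha$, in any formalism*, where $m$ is the size of the largest counterexample so far and $c'$ and $\alpha<1$ are constants. Apply Theorem 1(b) with $\kappa=n^c$. The counterexamples have size at most $n^{c+C}$ with $C$ independent of $c$. For large $c$ we have $c'+\alpha(c+C)<c$, so all hypotheses have fewer than $\kappa$ bits. Hence $N^{\Omega(1)}$ EQs are needed.

- *Automata of a fixed dimension, or grammars of polynomial width, with up to $2^{n^c}$ states or nonterminals.* By Theorem 2, $N^{1-o(1)}$ EQs are needed. For fixed width this covers all learners whose hypotheses have size polynomial in $n$ and $m$.

- *Finite automata or context-free grammars of unrestricted size.* Within $2^\Lambda$ steps a learner can only write hypotheses from $\mathcal G(2^{O(\Lambda)},O(1))$. By Theorem 2 its running time is at least $N^{1-o(1)}$, although the counterexamples it receives during that time have polynomial size.

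- *Deterministic learners that keep $\kappa$ bits of memory between queries* and compute each hypothesis from that memory. They have at most $2^\kappa$ hypotheses, however long these may be. By Theorem 1(a), the product of memory and number of EQs is at least $N^{1-o(1)}$.

In the notation of [5], all of this applies to the input $\langle1,0,X_+,X_-\rangle$ with both samples non-void. Thus the additional condition on the samples which [5], following [22], imposes in the absence of queries cannot simply be dropped when EQs are available.

### 3.6 About tightness

The matching upper bounds are variants of enumeration and halving.

**Theorem 3.** *The languages of index at most $n$ can be learned deterministically from EQs alone*

*(a) with $2^{\Lambda+O(n)}/\kappa$ queries from a class of at most $2^\kappa$ hypotheses, for $3\Lambda\le\kappa\le2^\Lambda$;*

*(b) with $2^{\Lambda+O(n)}/\log s$ queries for DFTAs with at most $s$ states, for $n\le s\le2^{2^\Lambda}$;*

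*(c) with $O(\Lambda)$ queries of $O(\Lambda m)$ bits each, where $m\ge1$ bounds the size of the counterexamples received so far.*

**Proof.** Cut a fixed list of the $N$ candidates into $\lceil N/g\rceil$ batches of size at most $g$, and treat the batches in turn. Propose the majority vote, with ties accepted, of those members of the current batch that agree with all counterexamples received for this batch.

A counterexample eliminates at least half of these members and never eliminates the target. Each batch therefore takes at most $\log N+1$ queries. A hypothesis is determined by a batch and a subset of it, so there are at most $N2^g$ hypotheses. Each is recognized by a product automaton with at most $n^g$ states.

In view of (1), we obtain (a) with $g=\lfloor\kappa/2\rfloor$ and (b) with $g=\lfloor\log s/\log n\rfloor$. For (c) take $g=N$ and describe the hypothesis by $n$ and the labeled counterexamples, of which there are $O(\Lambda)$. □

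In the stated ranges the optimal numbers of EQs are therefore
$$\frac{2^{\Lambda\pm O(\tau)}}{\kappa}\qquad\text{and}\qquad\frac{2^{\Lambda\pm O(\tau)}}{\log s}.$$
The first refers to the best class of $2^\kappa$ hypotheses. The second holds alike for deterministic automata and for grammars of any fixed width large enough to include them. Part (c) and the second item in Subsection 3.5 show that polynomially many EQs of length $\mathrm{poly}(n)\cdot m^\alpha$ can suffice if and only if $\alpha\ge1$.

## 4 Discussion

The informal assessment in [5] holds well beyond state merging. Without MQs, the best use of a hypothesis with $\kappa$ bits is essentially to test $\kappa$ candidates at once. The best use of an automaton with $s$ states is essentially to run $\log s/\log n$ candidates in parallel, and neither nondeterminism nor a higher dimension improves on this. The halving algorithm escapes because its hypotheses are long enough to contain the counterexamples, and no formalism escapes with hypotheses that are shorter by a power of $m$.

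The bounds depend on the teacher's freedom to choose counterexamples. With random counterexamples [23], and more generally with the symmetric teachers of [24], $O(\log N)$ EQs suffice in expectation. The bounds also depend on the samples being no more than representative and separative, since characteristic samples [22] make queries unnecessary.

We have not determined the second-order term $O(\tau)$ in the exponent, nor whether Theorem 1(b) holds with the full exponent $\Lambda$. We also do not claim that the saving of a factor of two per MQ, which our bounds allow, can be achieved.

## A Appendix

### A.1 Multi-dimensional yields as grammars of constant width

The yield operation of [12] retains certain nodes of a multi-dimensional tree and arranges them by relations definable in monadic second-order logic (MSO). Taking yields down to the dimension of the target and then writing the result in postfix order is therefore, for a fixed labeling alphabet, a fixed MSO-definable map from trees to words. The following standard construction converts such hypotheses into grammars. We include it for the size bound.

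**Lemma 9.** *For every MSO-definable map $Y$ from trees over a fixed ranked alphabet to words, there are constants $c$ and $r$ with the following property. If $\mathcal A$ is a nondeterministic tree automaton with $s$ states, then $Y(\mathcal L(\mathcal A))$ is generated by a grammar with at most $cs$ nonterminals and width at most $r$.*

**Proof.** By [25], an MSO-definable map from trees to words is computed by a deterministic top-down tree-to-string transducer with regular look-ahead that processes each subtree at most a constant number $r_0$ of times. If $Y$ is partial, we first intersect $\mathcal L(\mathcal A)$ with its regular domain, at the cost of a constant factor in $s$.

Take nonterminals $\langle q,p,\bar\eta\rangle$, where $q$ is a state of $\mathcal A$, $p$ is a look-ahead state, and $\bar\eta$ is a sequence of at most $r_0$ transducer states, possibly empty. For each tree that reaches $q$ and $p$, this nonterminal is to derive the tuple of translations of the tree in the states $\bar\eta$. We keep only those pairs $p,\bar\eta$ that occur in some computation of the transducer.

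Consider a transition of $\mathcal A$ into $q$ and a look-ahead transition into $p$ for the same symbol. The transducer rules for the states in $\bar\eta$ determine a tuple of words consisting of output letters and calls on the direct subtrees. List the calls on each direct subtree in their order of occurrence to obtain its sequence of states. This gives a grammar rule in which every component is used exactly once and whose size is bounded in terms of the transducer.

Correctness follows by induction on the input tree. A new start symbol selects an accepting state of $\mathcal A$, a look-ahead state, and the sequence consisting of the initial state of the transducer. □
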